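\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\W{\mathcal{W}}
\newcommand\F{\mathfrak{F}}
\newcommand\Q{\mathcal{Q}}
\newcommand\rank{\operatorname{rank}}
\newcommand\rk{\operatorname{rk}}
\newcommand\diag{\operatorname{diag}}
\newcommand\mat[1]{\begin{pmatrix}#1\end{pmatrix}}

\title{Universality and Path Connectivity of Functional\\
Equivalence Classes of Rectifier and Gated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-hidden-layer hyperbolic tangent network with one redundant unit can be
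deformed into any equivalent network of the same width without changing its
function. We determine what becomes of this picture for the units in current
use: ReLU, GELU and SiLU units, and their gated versions such as SwiGLU.

For gated networks, functional equivalence classes are \emph{universal}. Every
real algebraic set is such a class modulo unit permutations and rescalings, and
is a retract of a class with any prescribed number of redundant units. Optimal
lossless compression is $\exists\R$-complete, and deciding path connectivity is
PSPACE-hard. We also find the width from which every function implementable
with $r$ units has a path-connected class. For the hyperbolic tangent this
width is $r+1$. We show that it is exactly $3r-1$ for ungated units, and
$\Theta(r^2)$ for gated units.
\end{abstract}

\section{Introduction}

Training moves a parameter, but the loss sees only the function that the
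parameter implements. The parameters implementing a given function form its
\emph{functional equivalence class}. When the function generates the data, this
class is the set of global minima of the population loss. Its shape decides
whether solutions are connected, and whether a wide solution can be slimmed
down to a narrow one at no cost.

For single-hidden-layer hyperbolic tangent networks, \citet{FR2023} described
these classes completely. Each is a finite union of simple manifolds. Four local
rules reduce any parameter to a minimal one. One redundant unit makes the class
path-connected, and with a majority of redundant units, seven linear segments
join any two of its points. That paper asks for a corresponding catalogue for
modern architectures, and suggests that other nonlinearities will have similar
redundancies, arising from their own affine symmetries.

We take up this question for one hidden layer of ReLU, GELU or SiLU units, either
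plain or gated. The gated SiLU layer, SwiGLU \citep{Shazeer2020}, is the
feed-forward block of many current language models. All three nonlinearities
have the affine symmetry
\begin{equation}\label{eq:flip}
  \phi(z)-\phi(-z)=z .
\end{equation}
Reversing a unit therefore leaves a polynomial residue, which other units must
cancel. This couples the units to one another, and the resulting classes are
very different from those of the hyperbolic tangent. Our contributions are as
follows.
\begin{enumerate}
\item In Section~\ref{sec:universal}, we show that every real algebraic set is
  the functional equivalence class of a gated network with two outputs, modulo
  the standard symmetries. No fixed number of redundant units removes this
  phenomenon (Theorem~\ref{thm:universal}). Thus a catalogue of these classes
  would have to contain all real algebraic sets.
\item We deduce that finding the narrowest equivalent gated network is
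  $\exists\R$-complete, and that deciding whether two equivalent parameters are
  connected within their class is PSPACE-hard (Corollary~\ref{cor:complexity}).
\item In Section~\ref{sec:plain}, we show that the class of a plain $r$-unit
  network is path-connected at every width $h\ge 3r-1$, and that this is sharp
  for every $r\ge2$ (Theorem~\ref{thm:plain}).
\item In Section~\ref{sec:gated}, we show that for gated networks the threshold
  is quadratic. At width $h\ge13r^2$, any two equivalent parameters are joined
  by 13 linear segments (Theorem~\ref{thm:upper}). Disconnection and
  universality persist up to a constant multiple of $r^2$
  (Theorem~\ref{thm:lower}). Moreover, \emph{almost every} gated layer of the
  usual proportions has a disconnected class at width $3r$
  (Theorem~\ref{thm:typical}).
\end{enumerate}
Section~\ref{sec:discussion} considers the consequences for loss landscapes and
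the limits of these results.

\section{Related Work}

\citet{Sussmann1992} showed that minimal single-hidden-layer hyperbolic tangent
networks are unique up to unit exchanges and negations, and \citet{VB2021}
extended this to arbitrary depth. \citet{FR2023} treated non-minimal networks,
and \citet{Simsek2021} obtained connectivity with one extra unit for
nonlinearities without affine symmetries. For LLaMA-style decoders, which
contain SwiGLU layers, \citet{Konda2026} proves identifiability up to explicit
symmetries outside a proper algebraic set of parameters. Our results concern the
exceptional parameters of such a layer, which include every parameter with a
redundant unit.

The effect of \eqref{eq:flip} on plain networks has been described by
\citet{Petzka2020}, \citet{DK2022} and \citet{Ramakrishnan2026} for ReLU, and by
\citet{Martinelli2024} for sums of an even and a linear function. We do not claim
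the plain case of Theorem~\ref{thm:criterion} as new. \citet{GGM2026} study the
symmetries of three-layer ReLU networks. \citet{Lin2024} construct short
piecewise linear paths between minima in a special ReLU teacher--student model.
\citet{Kuditipudi2019} connect networks from which half of the units can be
dropped, and construct finite data sets on which minima are disconnected. Their
disconnection depends on the data, whereas we require equality on all inputs. We
know of no earlier determination of the thresholds in
Sections~\ref{sec:plain} and~\ref{sec:gated}.

Universality theorems are known for point configurations \citep{Mnev1988} and
linkages \citep{KM2002}, and we follow their strategy of simulating arithmetic
by gadgets. Our gadgets are idempotent matrices subject to linear relations, a
classical source of wild problems \citep[see][]{KRS2002}. Fitting a network to
finite data is $\exists\R$-complete \citep{Abrahamsen2021,Bertschinger2023}, as
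is real tensor rank \citep{Shitov2016,SS2018}. \citet{Lee2026} proves that
minimising the number of units is NP-hard for ReLU networks with two hidden
layers.

Section~\ref{sec:gated} constructs a tensor of small rank with a long, locally
unique decomposition. We check local uniqueness by the classical tangent space
criterion of Terracini. The tensor is a restriction of a group algebra, a device
familiar from \citet{CU2003}. The connectivity of tensor decompositions under
discrete moves is studied by \citet{KauersM2023}.

\section{Preliminaries}

Throughout, $\phi$ is ReLU, $\max(z,0)$; GELU, $z\Phi(z)$, where $\Phi$ is the
standard normal distribution function; or SiLU, $z/(1+e^{-z})$. Each satisfies
\eqref{eq:flip} and $\phi(0)=0$. We consider two architectures with $n$ inputs,
$m$ outputs and $h$ hidden units:
\[
  \text{\emph{plain}: } f_w(x)=d+\sum_{i=1}^h a_i\,\phi(b_i\cdot x+c_i),
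  \qquad
  \text{\emph{gated}: } f_w(x)=\sum_{i=1}^h a_i\,(v_i\cdot x)\,\phi(b_i\cdot x).
\]
Here $a_i,d\in\R^m$, $b_i,v_i\in\R^n$ and $c_i\in\R$. As in \citet{Shazeer2020},
gated layers have no biases. In either case $\W_h$ is the parameter space, and
the \emph{functional equivalence class} of a function $f$ at width $h$ is
\[
  \F_h[f]=\{w\in\W_h \mid f_w=f\}.
\]
The \emph{rank} of $f$, written $\rank(f)$, is the least $h$ for which $\F_h[f]$
is nonempty. We write $\rk$ for the rank of a matrix. The \emph{connectivity
threshold} $H(r)$ is the least integer such that, for all $n$ and $m$, the class
$\F_h[f]$ is path-connected whenever $\rank(f)\le r$ and $h\ge H(r)$.

A unit is \emph{blank} if all of its weights are zero. The \emph{blank-exchange
manoeuvre} of \citet{FR2023} moves a unit into the place of a blank one, by
copying its incoming weights, shifting its outgoing weight across, and clearing
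the original. It applies to both architectures. With one blank unit, such
manoeuvres realise any permutation of the units by a path within the class.

The \emph{standard symmetry group} $G_h$ of the gated architecture is generated
by the permutations of units, the rescalings $(a_i,v_i)\mapsto(ta_i,v_i/t)$ for
$t\ne0$, and, for ReLU only, the rescalings $(a_i,b_i)\mapsto(ta_i,b_i/t)$ for
$t>0$.

A \emph{real algebraic set} is the set of common real zeros of finitely many
real polynomials. A space $X$ is a \emph{retract} of $Y$ if there are continuous
maps $\iota:X\to Y$ and $\pi:Y\to X$ with $\pi\circ\iota=\mathrm{id}$. In that
case the path components, homotopy groups and homology groups of $X$ inject into
those of $Y$.

\section{Pinned Axes}

We first identify the data that a function imposes on its parameters. Write unit
$i$ of either architecture as $p_i(x)\,\phi(\ell_i(x))$. We call the affine
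function $\ell_i$ its \emph{gate}, and the vector-valued polynomial $p_i$ its
\emph{payload}.

Two nonconstant gates are \emph{aligned} if $\ell'=t\ell$, where $t=1$ for GELU
and SiLU, and $t$ is any positive number for ReLU. They lie on the same
\emph{axis} if $\ell'$ is aligned with $\ell$ or with $-\ell$. For nonconstant
$\ell$, put
\[
  P_w(\ell)=\sum_{i\,:\,\ell_i=t_i\ell\text{ is aligned with }\ell} t_ip_i,
  \qquad M_w(\ell)=P_w(\ell)+P_w(-\ell).
\]
We call $M_w(\ell)$ the \emph{load} on the axis. With
$\psi(z)=\phi(z)+\phi(-z)$, identity \eqref{eq:flip} gives
\[
  f_w=R_w+\tfrac12\sum_\ell M_w(\ell)\,\psi(\ell),
\]
where the sum has one $\ell$ from each axis. The \emph{remainder} $R_w$ is a
polynomial: it is the sum of the output bias, the units with constant gates, and
the terms $\frac12p_i\ell_i$ of all other units.

\begin{theorem}\label{thm:criterion}
Two parameters, of any widths, implement the same function if and only if they
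have the same loads and the same remainder.
\end{theorem}

\begin{proof}
It suffices to rule out a relation $q_0+\sum_{j=1}^u q_j\psi(\ell_j)=0$, where
$u\ge1$, the $\ell_j$ lie on distinct axes, the $q_j$ are polynomials, and
$q_1,\dots,q_u\ne0$. These conditions survive restriction to a generic line.
Since $\psi$ is even, we may assume $\ell_j(t)=\beta_jt+\gamma_j$ with
$\beta_j>0$.

For ReLU, $\psi(z)=|z|$ and the zeros of the $\ell_j$ are distinct. At the zero
of $\ell_1$, exactly one term fails to be analytic, which is impossible.

For GELU, $\psi(z)=z(2\Phi(z)-1)$. Differentiating sufficiently often gives
$\sum_j\tilde q_je^{-\ell_j^2/2}=0$ with polynomials $\tilde q_j$. The
differences of the $\ell_j^2$ are nonconstant, so comparing decay rates gives
$\tilde q_1=0$. Then $q_1\ell_1\Phi(\ell_1)$ is a polynomial. It tends to zero at
$-\infty$, so $q_1=0$, a contradiction.

For SiLU, $\psi(z)=z\tanh(z/2)$ has poles at the odd multiples of
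$\pi\mathrm{i}$. Let $\beta_1$ be maximal. For each odd prime $P$, consider the
complex point where $\ell_1=P\pi\mathrm{i}$. If $j\neq1$ and $\beta_j=\beta_1$,
then $\ell_j$ has nonzero real part there. If $\beta_j<\beta_1$, then a pole of
$\psi(\ell_j)$ there requires $P\beta_j/\beta_1\in\Z$, which holds for at most
one prime. So $\psi(\ell_1)$ has infinitely many poles shared with no other
term, and $q_1$ must vanish at all of them, a contradiction.
\end{proof}

We may therefore speak of the loads of a function $f$. An axis is \emph{pinned}
if its load is nonzero. Every parameter implementing $f$ has two properties.
\begin{enumerate}[label=(\Alph*)]
\item\label{fact:pinned} Each pinned axis carries at least one unit. In the gated
  case the load is a linear map $M$, and the axis carries at least $\rk M$ units.
  If it carries exactly $\rk M$, then their $a_i$ lie in the column space of $M$
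  and their $v_i$ lie in its row space.
\item\label{fact:unpinned} The units on an unpinned axis together implement the
  polynomial $\ell P_w(\ell)=-\ell P_w(-\ell)$. A unit with nonzero payload is
  never alone on an unpinned axis.
\end{enumerate}
By \ref{fact:pinned}, the rank of a gated function is at least the sum of the
ranks of its loads. We call the function \emph{tight} if equality holds.

\section{Universality of the Functional Equivalence Class}\label{sec:universal}

Suppose an axis of a gated network has the identity matrix as its load, and
carries as few units as possible. The load splits as $(I-Y)+Y$ between the two
orientations, and the count of units forces $Y$ to be idempotent. The remainder
then imposes linear equations on these idempotents. We show that such equations
can express any polynomial system.

\begin{theorem}\label{thm:universal}
Let $X$ be a nonempty real algebraic set.
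\begin{enumerate}[label=(\roman*)]
\item For every sufficiently large even $r$, there are a tight gated function $f$
  of rank $r$, with two outputs, and a continuous map $\iota:X\to\F_r[f]$, such
  that $(g,\xi)\mapsto g\cdot\iota(\xi)$ is a homeomorphism
  $G_r\times X\to\F_r[f]$. In particular, $\F_r[f]/G_r\cong X$.
\item For every $k\ge0$, there is a gated function $f$, of some rank $r$, such
  that $X$ is a retract of $\F_{r+k}[f]$. The embedded copy of $X$ consists of
  parameters with $k$ blank units.
\end{enumerate}
\end{theorem}

With $k$ extra units, the equations hold only up to errors of rank $O(k)$. To
withstand these errors we represent a number by a large scalar matrix, which we
recognise as follows.

\begin{lemma}\label{lem:scalar}
For every $D$, there is a finite set $\mathcal C$ of rational idempotent
$D\times D$ matrices with the following property. If a real matrix $\Xi$ and an
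integer $e\geq0$ satisfy $\rk(\Xi C-C\Xi)\le e$ for all $C\in\mathcal C$, then
$\rk(\Xi-\xi I)\le4e$ for some $\xi\in\R$. For $D=1$ we may take
$\mathcal C=\emptyset$.
\end{lemma}

\begin{proof}
As $C$ ranges over the real idempotents, the minors of $\Xi C-C\Xi$ of each size
span a finite-dimensional space of polynomials in $\Xi$. Rational idempotents are
dense among the real ones, so finitely many of them suffice to span all these
spaces. Take these as $\mathcal C$. The rank bound then holds for every real
idempotent $C$.

Choose a maximal list $u_1,\dots,u_l$ for which
$u_1,\Xi u_1,\dots,u_l,\Xi u_l$ are independent, and let $U$ be their span. There
is an idempotent $C$ fixing each $u_i$ and annihilating each $\Xi u_i$. Then
$(\Xi C-C\Xi)u_i=\Xi u_i$, so $l\le e$. By maximality, $\Xi u\in\R u+U$ for every
$u$ in a complement $U'$ of $U$. Every nonzero vector is thus an eigenvector of
the compression of $\Xi$ to $U'$, which must be a scalar $\xi$. Hence $\Xi-\xi I$
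maps $U'$ into $U$, and has rank at most $2\dim U\le4e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix $k\ge0$ and a block size $D$, to be chosen in terms of $k$ alone. For $k=0$
we take $D=1$.

\medskip\noindent\emph{1. Equations.}
Introduce a variable for each intermediate value in an evaluation of the
polynomials defining $X$, computing products by $4uv=(u+v)^2-(u-v)^2$. This
replaces $X$ by a homeomorphic set. We may therefore assume that
$X\subseteq\R^s$, $s\ge1$, is defined by equations
\[
  \lambda(\xi)^2=\mu(\xi),
\]
with $\lambda$ and $\mu$ affine, and at most three variables in each equation.

\medskip\noindent\emph{2. Tests.}
We view $2D\times2D$ matrices as $2\times2$ arrays of blocks, and identify a
$2\times2$ matrix $K$ with $K\otimes I$. Put
\[
  K_1=\mat{0&1\\0&0},\quad K_2=\mat{0&0\\-1&0},\quad
  K_3=\frac12\mat{1&-1\\1&-1},\quad K_4=\frac12\mat{1&1\\-1&-1}.
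\]
The first three form a basis of the traceless $2\times2$ matrices, and their sum
is $K_4$. All four are nonzero and nilpotent, so $K_l=U_lK_1U_l^{-1}$ for
rational $U_l$, with $U_1=I$. Put $J_l=U_l\diag(1,0)U_l^{-1}$.

For $\nu\le s$ and $l\le3$, introduce an unknown $2D\times 2D$ matrix
$Z_{\nu l}$, intended to equal $\xi_\nu K_l$. Abbreviate
$Z_{\nu4}=Z_{\nu1}+Z_{\nu2}+Z_{\nu3}$. The \emph{tests} are the following
expressions.
\begin{enumerate}[label=(\alph*)]
\item For $\nu\le s$ and $l\le4$: the three matrices $J_l+Z_{\nu l}$,
  $J_l-Z_{\nu l}$ and $J_l+K_l+Z_{\nu l}$.
\item For $\nu\le s$ and $C\in\mathcal C$: the matrix $\diag(C,I-C)+Z_{\nu1}$.
\item For each equation: take the matrix
  \begin{equation}\label{eq:test}
    \mat{\lambda(\xi)&\lambda(\xi)-\mu(\xi)\\1&1-\lambda(\xi)},
  \end{equation}
  write it as a constant plus a linear combination of the $\xi_\nu K_l$ with
  $l\le3$, and replace each $\xi_\nu K_l$ by $Z_{\nu l}$. This is possible
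  because its trace is constant.
\end{enumerate}
List the tests as $A_j(Z)=B_j+\sum_\alpha\gamma_{j\alpha}Z_\alpha$ for
$j=1,\dots,\kappa$. Here $\alpha$ runs over the pairs $(\nu,l)$ with $l\le3$, and
the $\gamma_{j\alpha}$ are scalars.

\medskip\noindent\emph{3. The function.}
Let $\mathcal Y$ be the space of $y\in\R^\kappa$ with
$\sum_jy_j\gamma_{j\alpha}=0$ for all $\alpha$. On inputs
$(y,z)\in\mathcal Y\oplus\R^{2D}$, define
\begin{equation}\label{eq:f}
  f(y,z)=\sum_{j=1}^\kappa\bigl[\phi(y_j)(I-B_j)z+\phi(-y_j)B_jz\bigr]
        =\sum_{j=1}^\kappa\bigl[\phi(y_j)z-y_jB_jz\bigr].
\end{equation}
By the definition of $\mathcal Y$, the function is unchanged if every $B_j$ is
replaced by $A_j(Z)$, for any $Z$.

Let $\ell_j$ be the gate $(y,z)\mapsto y_j$. A linear relation among these gates
has coefficients $\sum_\alpha\gamma_{j\alpha}u_\alpha$ for some vector $u$. If
$u_\alpha\ne0$, then the three tests (a) for $\alpha$ have nonzero coefficients.
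So the $\ell_j$ are nonzero and pairwise non-parallel. Each has load
$(y,z)\mapsto z$, and hence $\rank(f)\ge r:=2D\kappa$.

\medskip\noindent\emph{4. Encoding.}
Let $\xi\in X$ and $Z_{\nu l}=\xi_\nu K_l$. After a change of basis independent
of $\xi$, each of $A_j(Z)$ and $I-A_j(Z)$ is a direct sum of $D$ matrices of the
forms
\[
  \mat{1\\0}\mat{1&t},\qquad \mat{t\\1}\mat{0&1},\qquad
  \mat{t\\1}\mat{1&1-t},\qquad \mat{1-t\\-1}\mat{1&-t},
\]
with $t$ affine in $\xi$. (For tests (b), diagonalise $C$.) Each summand supplies
the vectors $a_i$ and $v_i$ of one unit, with gate $-\ell_j$ or $\ell_j$
respectively. These $r$ units implement $f$, so $f$ is tight of rank $r$.
Appending $k$ blank units defines a continuous map $\iota:X\to\F_{r+k}[f]$.

\medskip\noindent\emph{5. Decoding.}
Let $w\in\F_{r+k}[f]$. By \ref{fact:pinned}, each pinned axis carries between
$2D$ and $2D+k$ units, and at most $k$ units lie on no pinned axis. Let
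$Y_j=Y_j(w)$ be the restriction of the linear map $P_w(-\ell_j)$ to the inputs
$(0,z)$. Then $\rk Y_j+\rk(I-Y_j)\le2D+k$. The kernel of $Y_j^2-Y_j$ contains
$\ker Y_j\oplus\ker(I-Y_j)$, so
\begin{equation}\label{eq:idem}
  \rk(Y_j^2-Y_j)\le k .
\end{equation}
The units on the axis of $\ell_j$ implement $\phi(\ell_j)z-\ell_jP_w(-\ell_j)$.
Compare with \eqref{eq:f}, and subtract the value at $z=0$. We find that, for
every $y\in\mathcal Y$, the range of $\sum_jy_j(Y_j-B_j)$ lies in the span of the
outgoing weights of the at most $k$ other units.

Let $j(\alpha)$ index the test $J_l+Z_{\nu l}$, where $\alpha=(\nu,l)$, and
\emph{define} $Z_\alpha=Y_{j(\alpha)}-J_l$. For each $j$, the vector
$e_j-\sum_\alpha\gamma_{j\alpha}e_{j(\alpha)}$ lies in $\mathcal Y$, so
$\rk(Y_j-A_j(Z))\le k$.

Write $A\approx B$ if $\rk(A-B)\le ck$, where $c$ is an absolute constant that we
increase finitely many times. If $A\approx B$ then $A^2-A\approx B^2-B$. By
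\eqref{eq:idem}, every test therefore satisfies $A_j(Z)^2\approx A_j(Z)$. We use
the three kinds of test in turn.

For tests (a), conjugate so that $J=\diag(1,0)$ and $K=K_1$, and call the unknown
$V$. Subtracting the relations for $J+V$ and $J-V$ gives $JV+VJ-V\approx0$. Thus
both diagonal blocks of $V$ are $\approx0$. Subtracting the relations for $J+K+V$
and $J+V$ gives $KV+VK\approx0$, whose upper left block is the lower left block
of $V$. Hence $Z_{\nu l}\approx K_l\otimes\Xi_{\nu l}$ for some $D\times D$
matrices $\Xi_{\nu l}$, $l\le4$. The definition of $Z_{\nu4}$ now gives
\[
  \sum_{l\le3}K_l\otimes(\Xi_{\nu l}-\Xi_{\nu4})\approx0 .
\]
Since $K_1,K_2,K_3$ are independent, each difference is a linear combination of
the four blocks of this sum. So $Z_{\nu l}\approx K_l\otimes\Xi_\nu$ for all $l$,
where $\Xi_\nu$ is the upper right block of $Y_{j(\nu,1)}$.

For tests (b), the upper right block of the relation gives
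$C\Xi_\nu-\Xi_\nu C\approx0$. By Lemma~\ref{lem:scalar}, there are real numbers
$\xi_\nu$ with
\begin{equation}\label{eq:decode}
  \rk(\Xi_\nu-\xi_\nu I)\le ck .
\end{equation}

Each test (c) is now $\approx$ the matrix \eqref{eq:test} at this $\xi$. The upper
left block of its relation gives $(\lambda(\xi)^2-\mu(\xi))I\approx0$.

Fix the final value of $c$, and choose $D>(2c+1)k$. Then \eqref{eq:decode}
determines $\xi$ uniquely, and $\xi\in X$. Put $\pi(w)=\xi$. By construction,
$\pi\circ\iota=\mathrm{id}$.

\medskip\noindent\emph{6. Continuity.}
The matrices $Y_j(w)$ can jump when a unit arrives on a pinned axis, so the
continuity of $\pi$ needs an argument. Let $w^t\to w$ be a sequence in the class.
It suffices to show that $\pi(w^t)\to\pi(w)$ along a subsequence. Pass to one on
which the set of units aligned with each gate $\pm\ell_j$ is constant. Then
$Y_j(w^t)$ converges to some $Y_j'$.

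The difference $Y_j(w)-Y_j'$ comes from units aligned with $-\ell_j$ in $w$ but
not in $w^t$. These units lie on no pinned axis in $w^t$, so the difference has
rank at most $k$. By \eqref{eq:decode}, $\pi(w^t)_\nu$ is an eigenvalue of a block
of $Y_{j(\nu,1)}(w^t)$. It is therefore bounded, and we may assume it converges to
some $\xi_\nu'$. Upper bounds on rank pass to limits, so
$(\xi_\nu'-\pi(w)_\nu)I$ has rank at most $(2c+1)k<D$. Thus
$\xi_\nu'=\pi(w)_\nu$, proving (ii).

\medskip\noindent\emph{7. The exact class.}
Let $k=0$ and $D=1$, so that $\approx$ is equality. For $w\in\F_r[f]$, each pinned
axis carries two units. By \ref{fact:pinned}, their payloads depend only on $z$.
By Step~5, $Y_j(w)=Y_j(\iota(\pi(w)))$, and both this matrix and its complement
have rank one. So there is one unit in each orientation, and
$w=g\cdot\iota(\pi(w))$ for a unique $g\in G_r$. The permutation in $g$ is locally
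constant in $w$, and its scale factors are continuous. This gives the
homeomorphism. Repeating an equation increases $r$ by two, which completes (i).
\end{proof}

\begin{remark}
Every finite simplicial complex occurs up to homotopy. Indeed, the union of the
affine hulls of its faces in the standard simplex is algebraic, and deformation
retracts onto the complex by discarding negative coordinates and renormalising.
At the other extreme, the equation $\xi^2=2$ gives a network with rational weights
whose narrowest equivalents all have an irrational weight.
\end{remark}

The class $\exists\R$ consists of the problems reducible in polynomial time to the
existential theory of the reals. Real solvability of systems of quadratic
equations with integer coefficients is complete for it \citep{SS2017}.

\begin{corollary}\label{cor:complexity}
For gated networks with rational weights, the following hold.
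\begin{enumerate}[label=(\roman*)]
\item Given $w$ and $r$, deciding whether $\rank(f_w)\le r$ is
  $\exists\R$-complete, even with two outputs.
\item For each fixed $k\geq0$, deciding whether two equivalent parameters are
  joined by a path within their class is PSPACE-hard, even if both have $k$ blank
  units.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $k$ and rational equations, the construction above takes polynomial
time and has rational weights.

(i) Take $k=0$. Formula \eqref{eq:f} implements $f$ with $4\kappa$ units, whether
or not $X$ is empty. Steps 4 and 5 show that $\rank(f)\le2\kappa$ exactly when $X$
is nonempty. For membership, we may assume that $r$ is less than the width of
$w$. Append $r$ unknown units to $w$, and ask that the result implement zero. By
Theorem~\ref{thm:criterion}, this means that $\sum_jp_j\ell_j=0$, and that
$\sum_jt_{ij}p_j=0$ whenever $b_i\ne0$. Here $t_{ij}>0$ satisfies
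$b_j=\pm t_{ij}b_i$ if the two gates share an axis, and otherwise $t_{ij}=0$. With
the $t_{ij}$ as further unknowns, this is an existential formula of polynomial
size.

(ii) It is PSPACE-complete to decide whether two satisfying assignments of a
3-CNF formula are joined by single-variable flips through satisfying assignments
\citep{GKMP2009}. For each clause, require that the product of the complements of
its literals vanish. The resulting set $X$ is the union of the affine subspaces
defined by the partial assignments that satisfy every clause. Two of these
subspaces meet exactly when they share a Boolean point. So satisfying assignments
$\xi,\xi'$ are joined by flips if and only if they are joined by a path in $X$. By
Theorem~\ref{thm:universal}(ii), this holds if and only if $\iota(\xi)$ and
$\iota(\xi')$ are joined in $\F_{r+k}[f]$.
\end{proof}

\section{Path Connectivity of Plain Networks}\label{sec:plain}

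We now ask how much width guarantees connectivity. For the hyperbolic tangent,
$H(r)=r+1$ for $r\geq1$ \citep{FR2023}. For our nonlinearities, a reversed unit
can tie up two further units in cancelling its residue. We show that this
determines the threshold.

\begin{theorem}\label{thm:plain}
For plain networks and $r\ge1$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\rank(f)\le r$ and $h\ge2r+\min(m,r-1)$, then $\F_h[f]$ is
  path-connected.
\item If $m<\min(n,r)$, then $\F_{r+2m}[f_w]$ is disconnected for almost every
  $w\in\W_r$.
\end{enumerate}
In particular, $H(r)=3r-1$ for every $r\ge2$.
\end{theorem}

\begin{proof}
(i) Fix a parameter $w^*$ of minimal width implementing $f$. Its gates are
nonconstant and pairwise non-aligned. Let $\ell_1,\dots,\ell_u$ represent their
axes, where $u\le r$. Call the $2u$ gates $\pm\ell_i$ \emph{targets}. A target is
\emph{occupied} in $w\in\F_h[f]$ if some gate of $w$ is aligned with it, whatever
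the outgoing weight of that unit.

If every target is occupied, we can interpolate the outgoing weights and the
output bias, and then clear the unused units, to reach a permutation of $w^*$
padded with blank units. (For ReLU we also rescale units, here and below, which
is a motion within the class.) Since $h>r$, blank-exchange manoeuvres connect all
these permutations. It therefore suffices to show that we can occupy any
unoccupied target $\ell$ while keeping the others occupied.

Choose one unit on each occupied target, and call it an \emph{anchor}. Let $V$ be
the span of the constant function and the activations of the anchors. If some
other unit has zero outgoing weight, move its gate to $\ell$. If the activations
of the other units are linearly dependent modulo $V$, first shift the outgoing
weight off one of these units, and then move its gate to $\ell$.

Suppose neither move is available. Then the other units have nonconstant,
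pairwise non-aligned gates, none on a target axis. Their axes are unpinned, so by
\ref{fact:unpinned} they form pairs. Say there are $j$ pairs, with gates
$\pm\lambda_k$ and outgoing weights $\pm d_k$. Together they implement
$\sum_kd_k\lambda_k$. There are two cases.

\begin{enumerate}
\item The $d_k$ are dependent, say $d_1=\sum_{k>1}\mu_kd_k$. For $t\in[0,1]$, add
  $t(\ell-\lambda_1)$ to $\lambda_1$, and subtract $t\mu_k(\ell-\lambda_1)$ from
  each other $\lambda_k$. This preserves the function and occupies $\ell$.

\item The $d_k$ are independent, so $j\le m$. Let $J$ be the set of $i$ for which
  both $\ell_i$ and $-\ell_i$ are occupied, and put $s=u-|J|\ge1$. There are at
  most $2u-s$ anchors, so
  \[
    2j\ge h-2u+s\ge\min(m,r-1)+s .
  \]
  If $j<s$ then also $j\le\min(m,r-1)$, contradicting this inequality. Thus
  $j\ge s$.

  Let $\mathcal L$ be the span of $1,\ell_1,\dots,\ell_u$. Let $\mathcal L_J$ be
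  the span of $1$ and the $\ell_i$ with $i\in J$; by \eqref{eq:flip} it lies in
  $V$. Comparing the remainders of $w$ and $w^*$ shows that the components of
  $\sum_kd_k\lambda_k$ lie in $\mathcal L$. Hence each $\lambda_k$ does. The
  $\lambda_k=\phi(\lambda_k)-\phi(-\lambda_k)$ are independent modulo
  $\mathcal L_J$, and $\dim(\mathcal L/\mathcal L_J)\le s\le j$. So they form a
  basis of this quotient, as do the $s$ gates $\ell_i$ with $i\notin J$.

  It follows that $\ell\equiv\sum_k\mu_k\lambda_k$ modulo $\mathcal L_J$, with
  $\mu\ne0$. After relabelling the pairs, and the two units within a pair, we may
  assume $\mu_1>0$. Replacing $\lambda_1$ by $(1-t)\lambda_1+t\ell$ then gives a
  basis for every $t\in[0,1]$. We can therefore preserve the function along this
  motion by continuously adjusting the $d_k$, the outgoing weights of the
  anchors, and the output bias. At $t=1$, the target $\ell$ is occupied.
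\end{enumerate}

(ii) Write $f=f_w=d+\sum_{i\le r}a_i\phi(\ell_i)$, let $b_i$ be the slope of
$\ell_i$, and put $L=\sum_ia_ib_i^{\top}$. For almost every $w$, the $a_i$ are
nonzero, the $b_i$ are pairwise non-parallel, and appending any $b_i$ to the rows
of $L$ gives a matrix of rank $m+1$. The last condition is Zariski open. It is
satisfiable because the $b_i$ can span more than $m$ dimensions, and any
$m$-dimensional subspace of their span is the row space of $L$ for suitable
$a_i$.

Let $Z\subseteq\F_{r+2m}[f]$ be the set of parameters whose $i$th unit implements
$a_i\phi(-\ell_i)$, for each $i\le r$. This set is closed, and omits $w$ padded
with blank units. In a parameter of $Z$, the last $2m$ units and the output bias
implement the affine map $d+\sum_ia_i\ell_i$, whose linear part is $L$. They can
do so by \eqref{eq:flip}, so $Z$ is nonempty.

By \ref{fact:unpinned}, each axis contributes rank at most one to this linear
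part, and needs two units to contribute at all. So the last $2m$ units form $m$
pairs, whose slopes form a basis of the row space of $L$. These slopes are nonzero
and parallel to no $b_i$. In any nearby equivalent parameter, unit $i$ is
therefore the only unit that can lie on the pinned axis of $\ell_i$. It must
carry the whole load, and by proximity it has the negative orientation. Thus $Z$
is also open in the class.

The final claim follows from (i), and from (ii) with $n=r$ and $m=r-1$.
\end{proof}

\begin{remark}
Even with one output, nearly double the width can be necessary. Let $r\ge3$ and
$\sigma=x_1+\dots+x_{r-1}$. Then
\[
  \phi(\sigma)+\sum_{i<r}\phi(x_i)
  =\phi(-\sigma)+\sum_{i<r}\bigl(2\phi(x_i)-\phi(-x_i)\bigr).
\]
Consider an equivalent parameter near the right-hand side, which has $2r-1$
units. By \ref{fact:pinned} and \ref{fact:unpinned}, none of its units can have
left its axis. The loads and the remainder then determine the function of each
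unit. So the class is disconnected at width $2r-1$, whereas it is connected from
width $2r+1$ by Theorem~\ref{thm:plain}(i).
\end{remark}

\section{Path Connectivity of Gated Networks}\label{sec:gated}

In a gated network, the units $(a,b,v)$ and $(-a,-b,v)$ together implement the
\emph{product} $x\mapsto a\,(b\cdot x)(v\cdot x)$, which we abbreviate to $abv$.
Cancelling residues is thus a matter of tensor decomposition, and many more units
can be tied up. We begin with the upper bound.

\begin{theorem}\label{thm:upper}
Let $f$ be a gated function with $\rank(f)\le r$, where $r\geq1$. If $h\ge13r^2$,
then any two points of $\F_h[f]$ are joined within it by at most $13$ linear
segments.
\end{theorem}

\begin{proof}
Fix $w^*\in\F_r[f]$. Let $A$ be the span of its vectors $a_i^*$, and $U$ the span
of its vectors $b_i^*$ and $v_i^*$. Thus $\dim A\le r$ and $\dim U\le2r$. We first
join any $w\in\F_h[f]$, by four segments, to a parameter with at most $6r^2$
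nonzero outgoing weights. We use the fact that $f_w$ is linear in $(a_i)_i$, and
also in $(v_i)_i$. A segment that changes only one of these families therefore
lies in the class if its endpoints do.
\begin{enumerate}
\item Project every $a_i$ orthogonally onto $A$, which contains the values of $f$.
\item Move every $b_i$ and $v_i$ to its image under the orthogonal projection
  $\Pi$ onto $U$. At time $t$, the function is $x\mapsto f((1-t)x+t\Pi x)=f(x)$.
\item Choose one gate $\ell$ on each unpinned axis, and write
  $P_w(\ell)=\sum_\mu\rho_{\ell\mu}u_{\ell\mu}^{\top}$, where the $\rho_{\ell\mu}$
  form a basis of its range. The tensors $\rho_{\ell\mu}\otimes\ell$ lie in
  $A\otimes U$, so at most $2r^2$ of them span the rest. We can thus replace the
  $u_{\ell\mu}$ by vectors of which at most $2r^2$ are nonzero, while preserving
  $\sum_\ell\ell P_w(\ell)$. Call the resulting maps $P'(\ell)$, and put
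  $P'(-\ell)=-P'(\ell)$. On pinned axes, put $P'(\pm\ell)=P_w(\pm\ell)$.

  For each gate $\ell$ of either orientation, the range of $P'(\ell)$ lies in the
  span of the $a_i$ of the units aligned with $\ell$. Choose a basis among these
  $a_i$, and move the $v_i$ so that the chosen units supply $P'(\ell)$ and the
  others have $v_i=0$.
\item The $v_i$ of the units aligned with $\ell$ now span $\rk P'(\ell)$
  dimensions. Choose a basis among them, and move the $a_i$ so that the chosen
  units supply $P'(\ell)$ and the others have $a_i=0$. Also move $a_i$ to zero
  whenever $b_i=0$. At most $2r\cdot r$ units on pinned axes, and $2\cdot2r^2$ on
  unpinned axes, keep nonzero outgoing weights.
\end{enumerate}

Reduce both given parameters in this way, to $\bar w$ and $\bar w'$. As
$h\ge12r^2+r$, there is a set $S$ of $r$ units whose outgoing weights vanish in
both. Five further segments join $\bar w$ to $\bar w'$. First give $S$ the
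incoming weights of $w^*$. Then move the outgoing weights to those of $w^*$ on $S$
and to zero elsewhere. Then give the other units the incoming weights of
$\bar w'$. Then move all outgoing weights to those of $\bar w'$. Finally, give $S$
the incoming weights of $\bar w'$. The total is $4+5+4=13$.
\end{proof}

For the lower bounds, we tie up all the spare units in a sum of products that
cannot be deformed.

\begin{definition}[Rigidity]
Let $\Q$ be a linear space of quadratic maps. A list of triples
$(a_\tau,b_\tau,v_\tau)$ of nonzero vectors is \emph{rigid modulo} $\Q$ if
\begin{equation}\label{eq:flex}
  \sum_\tau\bigl(\dot a_\tau b_\tau v_\tau+a_\tau\dot b_\tau v_\tau
    +a_\tau b_\tau\dot v_\tau\bigr)\in\Q
\end{equation}
implies $(\dot a_\tau,\dot b_\tau,\dot v_\tau)
=(\lambda_\tau a_\tau,\mu_\tau b_\tau,\nu_\tau v_\tau)$ with
$\lambda_\tau+\mu_\tau+\nu_\tau=0$, for every $\tau$. It is \emph{rigid} if this
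holds for $\Q=0$.
\end{definition}

\begin{lemma}\label{lem:jam}
Let $f_0$ be a tight gated function of rank $\rho$. Let
$(a_\tau,b_\tau,v_\tau)_{\tau\le u}$ be rigid modulo $\Q$. Assume that:
\begin{enumerate}[label=(\roman*)]
\item the $b_\tau$ are parallel neither to one another nor to a pinned axis of
  $f_0$; and
\item on some neighbourhood of $\F_\rho[f_0]$ in $\W_\rho$, every parameter with
  the loads of $f_0$ implements a function in $f_0+\Q$.
\end{enumerate}
Put $f=f_0+\sum_\tau a_\tau b_\tau v_\tau$. Let $Z\subseteq\W_{\rho+2u}$ be the
set of parameters whose first $\rho$ units implement $f_0$, and whose $\tau$th
subsequent pair of units implements $a_\tau b_\tau v_\tau$ with gates in
$\R b_\tau$. Then $Z$ is a nonempty, open and closed subset of $\F_{\rho+2u}[f]$.
No parameter in $Z$ has a blank unit.
\end{lemma}

\begin{proof}
The set is nonempty by \eqref{eq:flip}, and its defining conditions are closed.
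Let $w\in Z$. By \ref{fact:unpinned}, the two units of each pair have nonzero
payloads and lie on one axis, in opposite orientations. The weights of the first
unit of pair $\tau$ are thus a rescaling of $(a_\tau,b_\tau,v_\tau)$, by three
factors with product one. Since $\rho=\rank(f_0)$, no unit of $w$ is blank.

Let $w'$ be a nearby equivalent parameter. By (i), no unit in a pair of $w'$ lies
on a pinned axis, or shares an axis with a unit of another pair. By
\ref{fact:pinned} and tightness, the first $\rho$ units all lie on pinned axes and
supply the loads of $f_0$. By (ii), they implement $f_0+Q$ for some $Q\in\Q$. By
\ref{fact:unpinned}, the units of each pair still share an axis. They implement
the product $a_\tau'b_\tau'v_\tau'$ of the weights of the first of them. Hence
\[
  \sum_\tau a_\tau'b_\tau'v_\tau'=\sum_\tau a_\tau b_\tau v_\tau-Q .
\]
Rescale the primed triples, preserving their products, so that
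$b_\tau'-b_\tau\perp b_\tau$ and $v_\tau'-v_\tau\perp v_\tau$. They are then close
to the unprimed triples. On the affine slice defined by these conditions, rigidity
says that the sum of products, taken modulo $\Q$, has injective differential at
the unprimed list. It is therefore locally injective. So the rescaled triples
equal the unprimed ones, $Q=0$, and $w'\in Z$.
\end{proof}

The key construction is a rigid sum of quadratically many products that equals a
sum of linearly many.

\begin{lemma}\label{lem:fourier}
For every odd $q\ge3$, there is a rigid list of $q^2$ triples in
$\R^{2q}\times\R^{4q}\times\R^{4q}$, with pairwise non-parallel middle vectors,
whose sum of products is also a sum of $12q$ products. If further input and output
coordinates are added, the list is rigid modulo the quadratic maps that depend
only on the added inputs.
\end{lemma}

\begin{proof}
Let $\Lambda=\{\chi\in\Z_q^3\mid\chi_1+\chi_2+\chi_3=0\}$, a group of order $q^2$.
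For $l=1,2,3$, put
\[
  S_l=\{\chi\in\Lambda\mid\chi_l=\pm1\},\qquad
  V_l=\{u\in\mathbb C^{S_l}\mid u_{-\chi}=\overline{u_\chi}\}\cong\R^{2q}.
\]
For $u\in V_l$ and a character $g$ of $\Lambda$, the number
$u(g)=\sum_\chi u_\chi g(\chi)$ is real. Take the inputs to be
$(y,z)\in V_2\oplus V_3$, and the outputs to be linear forms in $u\in V_1$. The
list has one triple for each character:
\[
  a_g:u\mapsto u(g),\qquad b_g:(y,z)\mapsto y(g),\qquad v_g:(y,z)\mapsto z(g).
\]
If $b_g$ is parallel to $b_{g'}$, then $g/g'$ is a real constant on $S_2$. This
constant is a $q$th root of unity, so it is $1$. Since $S_2$ generates $\Lambda$,
we get $g=g'$.

\medskip\noindent\emph{1. The short sum.}
Fix $\chi\in\Lambda$. The solutions of $\alpha+\beta+\gamma=\chi$ in
$S_1\times S_2\times S_3$ correspond bijectively to the choices of
$i,j,k\in\{\pm1\}$ and $s\in\Z_q$, through
\begin{equation}\label{eq:triples}
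\begin{aligned}
  (\alpha_1,\alpha_2)&=(i,\ s+k),\\
  (\beta_2,\beta_1)&=(j,\ -(s+i)-j-\chi_3),\\
  (\gamma_3,\gamma_2)&=(k,\ -(s+j)-k+\chi_2).
\end{aligned}
\end{equation}
By the orthogonality of characters, the sum of the $q^2$ products is
\[
  \sum_gu(g)y(g)z(g)=q^2\sum_{\alpha+\beta+\gamma=0}u_\alpha y_\beta z_\gamma .
\]
The $8q$ terms on the right form $4q$ conjugate pairs, each summing to
$2\operatorname{Re}(u_\alpha y_\beta z_\gamma)$. A complex multiplication takes
three real multiplications, so $12q$ real products suffice.

\medskip\noindent\emph{2. Mixed terms.}
Suppose the sum in \eqref{eq:flex} is zero. Fourier expansion in $g$ gives unique
complex coefficients with
\[
  \dot a_g(u)=\sum_{\alpha\in S_1}u_\alpha\,g(\alpha)
     \sum_{\chi\in\Lambda}X_\alpha^\chi\,\overline{g(\chi)} .
\]
Define $Y_\beta^\chi$ in the same way from $\dot b_g(y,0)$, and $Z_\gamma^\chi$
from $\dot v_g(0,z)$. Polynomial identities on $V_l$ extend to its
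complexification $\mathbb C^{S_l}$, so we may compare coefficients. The
coefficient of $u_\alpha y_\beta z_\gamma$ gives
\[
  X_\alpha^\chi+Y_\beta^\chi+Z_\gamma^\chi=0
  \quad\text{whenever }\alpha+\beta+\gamma=\chi .
\]
Fix $\chi$. After relabelling the unknowns according to \eqref{eq:triples}, these
equations read
\[
  X_i(s+k)+Y_j(s+i)+Z_k(s+j)=0\qquad(i,j,k=\pm1,\ s\in\Z_q).
\]
Expand in the functions $s\mapsto\omega^s$, where $\omega^q=1$. The coefficients
of each such function satisfy
\[
  \hat X_i\,\omega^k+\hat Y_j\,\omega^i+\hat Z_k\,\omega^j=0
  \qquad(i,j,k=\pm1).
\]
If $\omega\ne1$, then $\omega\ne\omega^{-1}$, as $q$ is odd. Taking the mixed
difference in $i$ and $k$ gives $\hat X_1=\hat X_{-1}$. Likewise
$\hat Y_1=\hat Y_{-1}$ and $\hat Z_1=\hat Z_{-1}$. Varying one index at a time now
shows that all six coefficients vanish. If $\omega=1$, varying one index at a time
shows that the coefficients are independent of their indices.

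Thus $X_\alpha^\chi$, $Y_\beta^\chi$ and $Z_\gamma^\chi$ depend only on $\chi$, and
they sum to zero. That is, $\dot a_g=\lambda_ga_g$, $\dot b_g(y,0)=\mu_g\,y(g)$ and
$\dot v_g(0,z)=\nu_g\,z(g)$, with $\lambda_g+\mu_g+\nu_g=0$.

\medskip\noindent\emph{3. Pure terms.}
Define coefficients $W_\gamma^\chi$ from $\dot b_g(0,z)$ in the same way. The
coefficients of the monomials $u_\alpha z_\gamma z_{\gamma'}$ give
$W_\gamma^\chi+W_{\gamma'}^\chi=0$ for all $\gamma,\gamma'\in S_3$ with
$\gamma_1+\gamma_1'=\chi_1\pm1$. So $W^\chi$ takes the same value at any two
elements whose first coordinates differ by $2$. Since $q$ is odd, $W^\chi$ is
constant, and hence zero. Thus $\dot b_g(0,z)=0$. The monomials
$u_\alpha y_\beta y_{\beta'}$ give $\dot v_g(y,0)=0$ by the same argument. This
proves rigidity.

\medskip\noindent\emph{4. Added coordinates.}
The sum in \eqref{eq:flex} vanishes where $(y,z)=0$. If it depends only on the
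added inputs, it is therefore zero. Compose it with any linear retraction onto the
original outputs, and substitute any linear functions of $(y,z)$ for the added
inputs. By Steps 2 and 3, the images of $\dot a_g,\dot b_g,\dot v_g$ are multiples
of $a_g,b_g,v_g$. If one of these three vectors had a nonzero added component, we
could choose its image arbitrarily. So the added components vanish, and the claim
follows from rigidity.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $X$ be a nonempty real algebraic set. For every sufficiently large even $h$,
there is a gated function $f$ with $\rank(f)\le23\sqrt h$ such that $\F_h[f]$ is
disconnected and has $X$ as a retract. Consequently, for gated networks and large
$r$,
\[
  r^2/530\le H(r)\le13r^2 .
\]
\end{theorem}

\begin{proof}
Suppose Theorem~\ref{thm:universal}(i) applies to all even ranks from $r_0$
onwards. Let $q$ be the largest odd number with $2q^2\le h-r_0$. Put
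$\rho=h-2q^2$, so that $r_0\le\rho\le r_0+8q+8$. Let $f_0$ be the function of rank
$\rho$ given by that theorem. Place the list of Lemma~\ref{lem:fourier} on
separate input and output coordinates, and let $f$ be $f_0$ plus its sum of
products. Then, for large $h$,
\[
  \rank(f)\le\rho+24q\le r_0+8+32\sqrt{h/2}\le23\sqrt h .
\]
By \ref{fact:pinned}, any $\rho$ units with the loads of $f_0$ use only the
coordinates of $f_0$. So the extra coordinates leave $\F_\rho[f_0]$ unchanged, and
Lemma~\ref{lem:jam} applies with $\Q$ the quadratic maps of the inputs of $f_0$.

The resulting open and closed set $Z$ is not the whole class, because the class
contains parameters with blank units. Restriction to the first $\rho$ units shows
that $\F_\rho[f_0]$, and hence $X$, is a retract of $Z$. Extend the map $Z\to X$ by
a constant on the complement of $Z$. The bounds on $H(r)$ follow from $23^2=529$
and Theorem~\ref{thm:upper}.
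\end{proof}

The same two lemmas show that disconnection is not confined to specially
constructed functions.

\begin{theorem}\label{thm:typical}
Suppose that $m\ge2q$, $n\ge4q$ and $r\le q^2$ for some odd $q\ge3$. Then, for
almost every gated parameter $w\in\W_r$, the class $\F_h[f_w]$ is disconnected at
each of the widths $h=r+2,r+4,\dots,3r$.
\end{theorem}

\begin{proof}
Let $w=(a_i,b_i,v_i)_{i\le r}$ and $1\le u\le r$. Rigidity of a list of $u$ triples
says that the linear map in \eqref{eq:flex} has the largest possible rank,
$u(m+2n-2)$. This is a Zariski open condition, and it holds for any sublist of the
list in Lemma~\ref{lem:fourier}. So for almost every $w$, the list
$(a_i,v_i,b_i)_{i\le u}$ is rigid. Note that $b_i$ and $v_i$ are exchanged here.
For almost every $w$, also, the $a_i$ are nonzero and the $2r$ vectors $b_i,v_i$
are pairwise non-parallel.

Let $f_0$ be the function obtained by negating the first $u$ gates of $w$. It is
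tight of rank $r$, and $f_w=f_0+\sum_{i\le u}a_iv_ib_i$ by \eqref{eq:flip}. A
parameter in $\W_r$ with the loads of $f_0$ has one unit on each pinned axis. Its
function is determined by the orientations of these units, which are locally
constant. So Lemma~\ref{lem:jam} applies with $\Q=0$. The resulting set $Z$ omits
$w$ padded with blank units.
\end{proof}

\begin{remark}
The hypothesis holds, for example, with $n=m=4096$ and any $r$ up to one million.
It thus covers the proportions of feed-forward blocks in language models, where
$r$ is a small multiple of $n=m$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The three families of single-hidden-layer networks compare as follows.
\begin{itemize}
\item For the hyperbolic tangent, redundancy is local. Every non-minimal parameter
  can free a unit without leaving its class, and that one unit connects the class.
\item For plain rectifier networks, redundancy can be locked in. A component of the
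  class at width $3r-2$ may contain no blank unit, but this cannot happen at any
  greater width.
\item For gated networks, all but $O(\sqrt h)$ of the $h$ units may be redundant
  while no motion within the class frees any of them. Even when blank units are
  present, the class can contain any real algebraic set as a retract.
\end{itemize}

\paragraph{Catalogues of redundancy.}
Theorem~\ref{thm:criterion} makes it easy to test whether two given parameters are
equivalent, and the only nonlinear identities it uses are \eqref{eq:flip} and the
homogeneity of ReLU. Our results show that such a short list of identities need
not lead to simple classes. In particular, unless $\mathrm P=\exists\R$, no
polynomial-time canonicalisation of gated networks can output a parameter with the
greatest number of blank units, as the algorithm of \citet{FR2023} does for the
hyperbolic tangent.

\paragraph{Loss landscapes.}
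For a teacher $f$ and, say, Gaussian inputs, $\F_h[f]$ is the set of global minima
of the population squared loss whenever it is nonempty.
Theorem~\ref{thm:lower} therefore shows that no constant factor of
overparameterisation guarantees connected global minima for gated students. For
plain students, a factor of three does. We have not bounded the loss barriers
between components. Paths through very large weights may have arbitrarily small
loss.

\paragraph{Open questions.}
The universality theorem and the quadratic lower bound are worst-case results. For
typical gated teachers we prove disconnection only up to width $3r$, and the
typical threshold remains open. We also do not know how often training reaches the
components in which redundancy is locked in.

\section{Conclusion}

We have shown that the functional equivalence classes of a single gated layer are
as varied as real algebraic sets, and that compressing such a layer optimally is
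as hard as solving real polynomial equations. Sufficient width still restores
connectivity, but the amount required depends on the unit. It is $r+1$ for the
hyperbolic tangent, exactly $3r-1$ for ReLU, GELU and SiLU, and of order $r^2$ for
their gated versions.

\end{document}
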